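# A Fourth-Power Law for the Rectangular Bounding Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rectangular Bounding Process (RBP) describes a regression function by overlapping weighted boxes, and was designed to fit data with few of them. We determine, up to logarithmic factors, how many boxes its posterior needs in order to beat the cube-root rate. The setting is regression with $n$ observations, uniform design on $[0,1]^D$ and Gaussian noise of known variance. For a non-constant $C^1$ truth, posterior draws with $L^2$ error $\varepsilon$, where $n^{-1/2}\ll\varepsilon\ll n^{-1/3}$, need at least of order $1/(n\varepsilon^4)$ boxes. This holds for every choice of budget, length parameter, weight distribution and hyperpriors. An explicit tuning attains the bound up to logarithms, down to $\varepsilon=n^{-3/8}$ for every $C^{2D}$ truth, and down to $n^{-2/5}$ if the truth also vanishes near the boundary. Finally, at a non-constant $C^1$ truth, no prior on boxes with conditionally independent centred Gaussian weights contracts faster than $n^{-2/5}$, or faster than $n^{-1/3}$ if the prior does not depend on $n$.

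## 1 Introduction

Priors built from axis-aligned blocks, such as the Mondrian process [2] and Bayesian additive regression trees (BART) [3], are widely used in nonparametric regression. Fan, Li and Sisson [1] introduced the RBP to balance the fitness of such models against their parsimony. It places boxes independently and lets them overlap, and a budget parameter controls their number.

The evidence for this balance in [1] is experimental. It leaves open how accurate the posterior can be made, and at what cost in boxes. A sufficiently smooth function can be approximated within $\varepsilon$ by about $1/\varepsilon$ boxes [19]. Charging a variance of $1/n$ to each box then suggests that accuracy stops at $n^{-1/3}$.

We show that the RBP can pass this point, and that it loses its parsimony in doing so. In the regression model of Section 4 we prove three results.

1. **A fourth-power law.** At a non-constant $C^1$ truth, accuracy $\varepsilon$ between $n^{-1/2}$ and $n^{-1/3}$ requires of order $1/(n\varepsilon^4)$ boxes, however the RBP is tuned (Theorem 1).
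2. **A matching construction.** With budget $\tau$ and weights of size about $1/\tau$, the posterior uses about $\tau$ boxes and has error $(n\tau)^{-1/4}$, up to logarithms. For a $C^{2D}$ truth this holds from $\tau\approx n^{1/3}$ to $n^{1/2}$, and to $n^{3/5}$ if the truth vanishes near the boundary (Theorem 2).
3. **A barrier.** With conditionally independent centred Gaussian weights, no distribution of boxes improves on $n^{-2/5}$ at any non-constant $C^1$ truth (Theorem 3).

At the end of this range the posterior needs about $n^{3/5}$ boxes, although about $n^{2/5}$ would approximate the truth equally well.

## 2 Related Work

### 2.1 Bayesian Regression Trees

The contraction results for trees and forests in [4, 5, 6] treat Hölder smoothness at most one, where the rates are no faster than $n^{-1/3}$. Linero and Yang [7] reach higher smoothness by softening the splits. Reiss and Schmidt-Hieber [8] study one-dimensional compound Poisson priors for boundary recovery. McCartan and Huang [9] obtain $n^{-1/3}$, up to logarithms and in every dimension, for ridge regression on random tree features. We know of no earlier contraction rate faster than $n^{-1/3}$, at a smooth non-constant truth, for a posterior that learns the positions of hard blocks.

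### 2.2 Rescaled Priors and Random Features

A rescaled Gaussian prior of regularity $\alpha$ can be rate-optimal up to smoothness $2\alpha+1$ [10]. Likelihood-based choices of the scale reach only $\alpha+1/2$ [11]. For $\alpha=1/2$ these thresholds correspond to $n^{-2/5}$ and $n^{-1/3}$. Theorem 3 establishes such barriers uniformly over all covariances generated by boxes, and over their mixtures.

The closest precedent for Theorem 2 is due to Rudi and Rosasco [12]. At the corresponding smoothness and capacity exponents, their bound says that about $n^{3/5}$ random features suffice for ridge regression to reach $n^{-2/5}$. Their features are frozen draws from the prior, whereas our boxes follow the posterior, which is not conjugate. Theorem 1 shows that this many boxes are necessary for the posterior, even though it learns their positions.

### 2.3 Proof Techniques

Posterior lower bounds from ratios of prior masses follow Castillo [14]. Averaging opposite deformations to cancel their first-order cost is a device from statistical mechanics [15]. Our upper bound combines a source condition, as in convex regularization [16], with relative-entropy arguments, as in [17]. It also uses the weight measure of an interval from the theory of magnitude [18], and Smolyak's truncation [19].

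## 3 The Rectangular Bounding Process as a Prior on Functions

Fix $D\ge1$ and $X=[0,1]^D$, and write $\|\cdot\|$ for the norm of $L^2(X)$. A box is a product of closed intervals $[s,v]\subset[0,1]$. For a length parameter $\lambda>0$, let
$$\rho_1(ds,dv)=\mathbf 1_{s<v}\,e^{-\lambda(v-s)}\,(\delta_0+\lambda\,ds)(\delta_1+\lambda\,dv),\qquad \rho=\rho_1^{\otimes D}.$$
The measure $\rho$ has mass $(1+\lambda)^D$. The prior $\mathrm{RBP}(\tau,\lambda,a)$ is the regression prior of [1] with centred weights:

1. Draw $K\sim\mathrm{Poisson}(\tau(1+\lambda)^D)$.
2. Draw $B_1,\dots,B_K$ independently from $\rho/(1+\lambda)^D$.
3. Draw independent $\omega_k\sim\mathcal N(0,a^2)$ and set $f=\sum_k\omega_k\mathbf 1_{B_k}$.

Direct integration gives the coverage identity
$$\rho_1\{[s,v]\supset[y,y']\}=e^{-\lambda(y'-y)},\qquad 0\le y\le y'\le 1.\tag{1}$$

The lower bounds hold for two larger classes. Each contains $\mathrm{RBP}(\tau,\lambda,a)$ and allows arbitrary hyperpriors. In both, $K$ is finite almost surely.

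- In a **generalized RBP prior**, $(K,\lambda,\omega_1,\dots,\omega_K)$ has any joint law, and given these variables the boxes follow Step 2. This includes the non-centred weights allowed in [1].
- In a **Gaussian box prior**, $(K,B_1,\dots,B_K,a_1,\dots,a_K)$ has any joint law, and given these variables the $\omega_k\sim\mathcal N(0,a_k^2)$ are independent. This includes sums of any number of trees with independent centred Gaussian leaves.

Positive constants $c,C$ may change from line to line. They depend only on $D$ and the target function $f_0$, and also on $\lambda$ in Proposition 2, Theorem 2 and their proofs. All proofs are in the appendices.

### 3.1 Warping

**Proposition 1.** *Let $f_0\in C^1(X)$ be non-constant. For every generalized RBP prior $\Pi$, all $\varepsilon,k>0$ and all integers $m$ with $C\le m\le c/\varepsilon$,*
$$\Pi(K\le k,\ \|f-f_0\|\le\varepsilon)\le e^{-cm+Ckm^2\varepsilon^2}\,\Pi(\|f-f_0\|\le C\varepsilon).$$

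An accurate configuration can be warped along one axis in exponentially many ways, each only slightly less accurate. When there are few boxes, the warped configurations together far outweigh the original ones.

### 3.2 Exact Centring

**Proposition 2.** *Fix $\lambda>0$ and $f_0\in C^{2D}(X)$. For $0<\gamma\le c$ there is a signed measure $\vartheta$ on $X$, of total variation at most $C$, such that*
$$f_0(x)=\int \mathbf 1_B(x)\,\vartheta(B)\,e^{\gamma\vartheta(B)^2/2}\,\rho(dB)\qquad\text{for all }x\in X.$$
*If $f_0$ vanishes near $\partial X$, then $\vartheta$ can be chosen with a density bounded by $C$.*

To interpret this, take $\Pi=\mathrm{RBP}(\tau,\lambda,a)$ with $\tau a$ large, and put
$$\nu=\tau a^2,\qquad\gamma=(\tau a)^{-2},\qquad\theta=\vartheta/\nu.$$
The tilted prior $\Pi_\theta\propto e^{\int f\,d\theta}\,\Pi$ is again a Poisson process of weighted boxes, with intensity
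$$\tau e^{a^2\theta(B)^2/2}\rho(dB)\ \mathcal N(a^2\theta(B),a^2)(d\omega).\tag{2}$$
Proposition 2 says that the mean of $f$ under $\Pi_\theta$ is exactly $f_0$.

### 3.3 Saturation

For a prior $\Pi$, let $Z(\beta)=\int e^{-\beta\|f-f_0\|^2/2}\,d\Pi$.

**Proposition 3.** *Let $f_0\in C^1(X)$ be non-constant. For every Gaussian box prior and all $\beta\ge C$,*
$$Z(2\beta)\le e^{-c\beta^{1/5}}Z(\beta),\qquad Z(\beta)\le e^{-c\beta^{1/3}}.$$

The second inequality implies $\Pi(\|f-f_0\|\le\varepsilon)\le e^{-c/\varepsilon}$ for small $\varepsilon$. The usual condition that this mass be at least $e^{-Cn\varepsilon^2}$ [13] therefore fails when $\varepsilon\ll n^{-1/3}$. This is why our upper bound works with $\Pi_\theta$.

## 4 Application to Regression Trees

The data $\mathcal D_n$ are $(x_i,y_i)_{i\le n}$ with $y_i=f_0(x_i)+\xi_i$. The $x_i$ are uniform on $X$, the $\xi_i$ are $\mathcal N(0,1)$, and all are independent. The noise variance is known. Priors may depend on $n$, but not on the data.

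### 4.1 The Number of Boxes

**Theorem 1.** *Let $f_0\in C^1(X)$ be non-constant, and let $\Pi_n$ be any generalized RBP priors. If $n\varepsilon_n^2\to\infty$, $n\varepsilon_n^3\to0$ and $k_n n\varepsilon_n^4\to0$, then*
$$\mathbb E\,\Pi_n\big(K\le k_n,\ \|f-f_0\|\le\varepsilon_n\mid\mathcal D_n\big)\to0.$$

### 4.2 Tuning the Budget

**Theorem 2.** *Fix $\lambda>0$ and $f_0\in C^{2D}(X)$. Let $\tau_n\ge n^{1/3}(\log n)^{2D+2}$, and assume either*

*(i) $\tau_n\le n^{1/2}$, or*

*(ii) $\tau_n\le n^{3/5}$ and $f_0$ vanishes near $\partial X$.*

*Then $\Pi_n=\mathrm{RBP}\big(\tau_n,\lambda,(\log n)^{D+1}/\tau_n\big)$ satisfies*
$$\mathbb E\,\Pi_n\Big(\tfrac12\tau_n\le K\le C\tau_n,\ \ \|f-f_0\|\le\frac{(\log n)^{2D+3}}{(n\tau_n)^{1/4}}\ \Big|\ \mathcal D_n\Big)\to1.$$

The two theorems match. For a non-constant $f_0\in C^{2D}(X)$ and $1/3<r\le3/8$, the least number of boxes with which a generalized RBP posterior reaches accuracy $n^{-r+o(1)}$ is
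$$K=n^{4r-1+o(1)}.$$
If $f_0$ vanishes near the boundary, the formula holds for $1/3<r\le2/5$. The endpoint $n^{-2/5}$ is the classical minimax rate for smoothness $2D$ in dimension $D$.

### 4.3 The Limit of Tuning

**Theorem 3.** *Let $f_0\in C^1(X)$ be non-constant.*

*(a) For any Gaussian box priors $\Pi_n$ and any $\varepsilon_n=o(n^{-2/5})$,*
$$\mathbb E\,\Pi_n(\|f-f_0\|\le\varepsilon_n\mid\mathcal D_n)\to0.$$

*(b) For any fixed Gaussian box prior $\Pi$ and any $\varepsilon_n=o(n^{-1/3})$,*
$$\liminf_n\ \mathbb E\,\Pi(\|f-f_0\|\le\varepsilon_n\mid\mathcal D_n)=0.$$

Within this class, no other bounding or cutting process improves the endpoint of Theorem 2 by more than logarithms. The dependence of the tuning on $n$ is also necessary, since no fixed hyperprior can replace it.

## 5 Conclusion

For smooth targets, a tuned RBP posterior passes the cube-root rate. The number of boxes that it then needs grows as the fourth power of the inverse error.

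The results concern posterior draws, and we have not optimized the logarithms. We do not prove that $n^{-3/8}$ is the limit for some targets that do not vanish near the boundary. The barrier in Theorem 3 is proved only for centred, conditionally Gaussian weights, whereas Theorem 1 allows any weight distribution.

## A Proof for Proposition 1 (Warping)

After permuting coordinates, there is a cube $U\subset X$ on which $\partial_1f_0$ has constant sign and is bounded away from zero. Divide $[0,1]$ into $m$ equal intervals. Let $I_1,\dots,I_{m'}$ be those contained in the first side of $U$, so that $m'\ge cm$.

Let $w=Mm\varepsilon$, with a constant $M$ chosen below. The assumption $m\le c/\varepsilon$ ensures $w\le1/2$. For $z\in\{\pm1\}^{m'}$ define
$$\varphi_z(t)=t+wz_i\operatorname{dist}(t,\mathbb Z/m)\qquad(t\in I_i),$$
and $\varphi_z(t)=t$ elsewhere. This map is an increasing bijection of each $I_i$, with slopes $1\pm w$. Let $\Phi_z$ apply it to the first coordinate of $X$. Applying $\Phi_z$ to all boxes turns $f$ into $f\circ\Phi_z^{-1}$.

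Let $E=\{K\le k,\|f-f_0\|\le\varepsilon\}$, regarded as a set of configurations, and let $E_z$ be its image.

**The images retain prior mass.** Condition on $K$, $\lambda$, the weights and the sides in the other coordinates. Since $\varphi_z$ fixes $0$ and $1$ and preserves order, a change of variables gives $\Pi(E_z)=\int_E J_z\,d\Pi$, where
$$\log J_z=-\lambda\sum_{l\le K}\big[(\varphi_z(v_l)-v_l)-(\varphi_z(s_l)-s_l)\big]+\sum_t\log\varphi_z'(t).$$
Here $[s_l,v_l]$ is the first side of $B_l$, and $t$ runs over the at most $2K$ endpoints in $(0,1)$.

Average over $z$. The first sum has mean zero, whatever $\lambda$ is. Each term of the second has mean at least $\frac12\log(1-w^2)\ge-w^2$. Jensen's inequality gives
$$2^{-m'}\sum_z\Pi(E_z)\ge e^{-2kw^2}\,\Pi(E).\tag{3}$$

**The images overlap little.** Put $f_z=f_0\circ\Phi_z^{-1}$. Every function in $E_z$ is within $\sqrt{3/2}\,\varepsilon$ of $f_z$, and $\|f_z-f_0\|_\infty\le CM\varepsilon$. So for $M\ge1$ all the $E_z$ lie in $\{\|f-f_0\|\le CM\varepsilon\}$.

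Suppose $z_i=1$ and $z_i'=-1$. Then $\varphi_z^{-1}(t)\le t\le\varphi_{z'}^{-1}(t)$ on $I_i$, and
$$\int_{I_i}(t-\varphi_z^{-1}(t))^2\,dt=\int_{I_i}(\varphi_z(t)-t)^2\varphi_z'(t)\,dt\ge\frac{w^2}{24m^3}.$$
By the choice of $U$, each index at which $z$ and $z'$ differ contributes at least $cM^2\varepsilon^2/m$ to $\|f_z-f_{z'}\|^2$.

If $E_z$ meets $E_{z'}$, this squared distance is at most $6\varepsilon^2$. For $M$ large, $z$ and $z'$ then differ in at most $m'/4$ places. By Hoeffding's inequality, each configuration lies in at most $2^{m'}e^{-m'/8}$ of the sets $E_z$. The left side of (3) is therefore at most $e^{-m'/8}\,\Pi(\|f-f_0\|\le CM\varepsilon)$, which proves the proposition. ∎

## B Proof for Proposition 2 (Exact Centring)

For a signed measure $\mu$, write $T\mu(x)=\int e^{-\lambda|x-y|_1}\mu(dy)$. In one dimension, two integrations by parts show that every $g\in C^2[0,1]$ equals $T\mu$, where
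$$2\lambda\mu=(\lambda^2g-g'')\,dy+(\lambda g(0)-g'(0))\,\delta_0+(\lambda g(1)+g'(1))\,\delta_1 .$$
Applying this in each coordinate gives $f_0=T\vartheta_0$ for a finite signed measure $\vartheta_0$. If $f_0$ vanishes near $\partial X$, the boundary terms disappear and $\vartheta_0$ has a bounded density.

Given points $y_1,\dots,y_r$ with bounding box $\prod_d[y_d^-,y_d^+]$, define the positive measure
$$\kappa_{y_1,\dots,y_r}=\bigotimes_{d=1}^D\frac{e^{-\lambda(y_d^+-y_d^-)}}2\Big(\delta_{y_d^-}+\delta_{y_d^+}+\lambda\mathbf 1_{[y_d^-,y_d^+]}(t)\,dt\Big).$$
Its mass is at most one, because $e^{-t}(1+t/2)\le1$ for $t\ge0$. In one dimension, $T$ maps half the bracketed measure to $\exp(-\lambda\operatorname{dist}(x,[y^-,y^+]))$. Hence (1) gives
$$T\kappa_{y_1,\dots,y_r}(x)=\rho\{B:\ x,y_1,\dots,y_r\in B\}.$$
Define $M_r(\mu_1,\dots,\mu_r)=\int\kappa_{y_1,\dots,y_r}\,\mu_1(dy_1)\cdots\mu_r(dy_r)$. By Fubini's theorem,
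$$TM_r(\vartheta,\dots,\vartheta)(x)=\int\mathbf 1_B(x)\,\vartheta(B)^r\rho(dB).$$

The $r$-linear map $M_r$ has norm at most one in total variation. On bounded densities, with the supremum norm, it has norm at most $(r+\lambda)^D$. Indeed, by positivity it suffices to take every $\mu_i$ to be Lebesgue measure, and the minimum and maximum of $r$ uniform variables have densities at most $r$.

Expanding the exponential, it now suffices to solve
$$\vartheta=\vartheta_0-\sum_{j\ge1}\frac{(\gamma/2)^j}{j!}M_{2j+1}(\vartheta,\dots,\vartheta).$$
In either Banach space, the series has size $O(\gamma)$ and Lipschitz constant $O(\gamma)$ on the unit ball about $\vartheta_0$. For small $\gamma$, the contraction mapping theorem gives a solution in that ball. ∎

## C Proof for Proposition 3 (Saturation)

Both inequalities are preserved under mixtures, so we may fix the boxes and the variances. Then $f$ is centred Gaussian with covariance $S=\sum_ka_k^2\,\mathbf 1_{B_k}\otimes\mathbf 1_{B_k}$. Put
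$$g=(I+\beta S)^{-1}f_0,\qquad q=\langle f_0,g\rangle=\|g\|^2+\beta\langle g,Sg\rangle,\qquad d_\beta=\operatorname{tr}\big[\beta S(I+\beta S)^{-1}\big].$$
Gaussian integration gives $F(\beta):=-2\log Z(\beta)=\log\det(I+\beta S)+\beta q$. Since $0<q\le\|f_0\|\,\|g\|$,
$$F(\beta)\ge d_\beta+\beta q,\qquad\beta F'(\beta)=d_\beta+\beta\|g\|^2\ge d_\beta+c\beta q^2.\tag{4}$$

We claim that
$$d_\beta\ge cq^{-1/2}-1.\tag{5}$$
Given (5), minimizing over $q$ in (4) yields $F(\beta)\ge c\beta^{1/3}$ and $\beta F'(\beta)\ge c\beta^{1/5}$ for $\beta\ge C$. Integrating $F'$ from $\beta$ to $2\beta$ then finishes the proof.

To prove (5), take the cube $U$ of Appendix A and cut it into $m$ equal slabs along the first axis. Let $\psi_i$ be the difference of the indicators of the two halves of slab $i$, cut along the same axis, normalized in $L^2$. These functions have three properties:

- They are orthonormal.
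- They satisfy $|\langle f_0,\psi_i\rangle|\ge c_0m^{-3/2}$, with $c_0>0$ independent of $m$.
- For each box $B$, we have $\langle\mathbf 1_B,\psi_i\rangle\ne0$ for at most two indices $i$.

Choose $m=\lfloor c_0/\sqrt{32q}\rfloor$. If $m=0$, then (5) is trivial. Otherwise let
$$\Gamma_{ij}=\beta\langle\psi_i,S\psi_j\rangle,\qquad q_i=\beta\sum_{k:\langle\mathbf 1_{B_k},\psi_i\rangle\ne0}a_k^2\langle\mathbf 1_{B_k},g\rangle^2 .$$
Then $\sum_iq_i\le2q$ and $\sum_i\langle g,\psi_i\rangle^2\le q$. So at least $m/2$ indices satisfy both $q_i\le8q/m$ and $\langle g,\psi_i\rangle^2\le4q/m$. For these indices, the identity $f_0-g=\beta Sg$ and the Cauchy–Schwarz inequality give
$$\frac{c_0^2}{4m^3}\le\langle f_0-g,\psi_i\rangle^2\le\Gamma_{ii}\,q_i\le\Gamma_{ii}\,\frac{c_0^2}{4m^3}.$$

Restrict $\Gamma$ to these indices. Its diagonal part $\Delta$ satisfies $\Delta\succeq I$. Each box contributes to $\Gamma$ a positive rank-one matrix supported on at most two indices, so $\Gamma\preceq2\Delta$.

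Thus $\tilde\Gamma=\Delta^{-1/2}\Gamma\Delta^{-1/2}$ has trace at least $m/2$ and norm at most $2$. Its ordered eigenvalues are at most those of $\Gamma$, since $\Delta\succeq I$, and these are at most those of $\beta S$ by interlacing. Therefore $d_\beta\ge\operatorname{tr}\tilde\Gamma/3\ge m/6$, which gives (5). ∎

## D Proofs for Theorems 1 and 3 (Lower Bounds)

Here and in Appendix E we use the Gibbs variational principle:
$$E_Q\phi\le\mathrm{KL}(Q\|P)+\log E_Pe^\phi,\quad\text{with equality for }Q\propto e^\phi P.\tag{6}$$
Write $|g|_n^2=\sum_ig(x_i)^2$. The likelihood ratio is
$$L(f)=\exp\Big(\sum_i\xi_i(f-f_0)(x_i)-\tfrac12|f-f_0|_n^2\Big),\qquad\mathbb EL(f)=1.$$

**Lemma 1.** *For every prior $\Pi$, event $E$ and $t\ge1$,*
$$\mathbb E\,\Pi(E\mid\mathcal D_n)\le\frac1t+\frac{e^t\,\Pi(E)}{Z(2tn)}.$$

*Proof.* Let $Q\propto e^{-tn\|f-f_0\|^2}\Pi$ and $r^2=E_Q\|f-f_0\|^2$. Then $\mathrm{KL}(Q\|\Pi)=-tnr^2-\log Z(2tn)$, and
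$$\mathbb E|E_Q\log L|\le\sqrt n\,r+nr^2/2\le1+nr^2.$$
By Markov's inequality and (6), with probability at least $1-1/t$,
$$\log\int L\,d\Pi\ge-t(1+nr^2)-\mathrm{KL}(Q\|\Pi)=-t+\log Z(2tn).$$
The numerator $\int_EL\,d\Pi$ of the posterior probability has expectation $\Pi(E)$. ∎

**Proof of Theorem 1.** Choose integers $m_n$ such that $m_n/(n\varepsilon_n^2)\to\infty$, slowly enough that $m_n\varepsilon_n\to0$ and $k_nm_n\varepsilon_n^2\to0$. We have
$$Z(2tn)\ge e^{-C^2tn\varepsilon_n^2}\,\Pi_n(\|f-f_0\|\le C\varepsilon_n).$$
For fixed $t$, Proposition 1 bounds the second term of Lemma 1 by $e^{-(c-o(1))m_n}$. Let $n\to\infty$ and then $t\to\infty$. ∎

**Proof of Theorem 3.** Since $\Pi(\|f-f_0\|\le\varepsilon)\le e^{\beta\varepsilon^2}Z(2\beta)$, Lemma 1 gives, with $\beta=2tn$,
$$\mathbb E\,\Pi(\|f-f_0\|\le\varepsilon\mid\mathcal D_n)\le\frac1t+e^{t+2tn\varepsilon^2}\,\frac{Z(2\beta)}{Z(\beta)}.\tag{7}$$
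Part (a) follows from the first inequality of Proposition 3, on letting $n\to\infty$ and then $t\to\infty$.

For (b), fix $t$, put $\beta_j=2t\,2^j$, and let $c$ be the constant in the second inequality of Proposition 3. For infinitely many $j$,
$$Z(2\beta_j)/Z(\beta_j)\le e^{-c\beta_j^{1/3}/5}.$$
Otherwise, summing a geometric series would give $-\log Z(\beta_j)\le\frac45c\beta_j^{1/3}+O(1)$, contradicting that inequality. Along the corresponding values $n=2^j$, the right side of (7) tends to $1/t$. Since $t$ is arbitrary, the lower limit is zero. ∎

## E Proof for Theorem 2 (Tuning the Budget)

Take $n$ large, drop it from the subscripts of the parameters, and put
$$b=\tau a=(\log n)^{D+1},\qquad\nu=\tau a^2=b^2/\tau,\qquad N=n\nu,\qquad R=b^2\sqrt{n/\tau}.$$
The assumptions give $\nu\le n^{-1/3}$, $1\le N\le n$ and $1\le R\le\tau/b$.

Take $\vartheta$ from Proposition 2 with $\gamma=b^{-2}$, and let $\theta=\vartheta/\nu$. The measure $\Pi_\theta$ does not depend on the data, and $f$ has mean $f_0$ under it. Since $a|\theta(B)|\le C/b\le1$, its box intensity lies between $\tau\rho$ and $2\tau\rho$.

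For a signed measure $\eta$, put
$$\|\eta\|_\rho^2=\int\eta(B)^2\rho(dB)=\iint e^{-\lambda|x-y|_1}\eta(dx)\,\eta(dy),$$
where the equality follows from (1). If $a\sup_B|\eta(B)|\le1$, then
$$\log E_{\Pi_\theta}\exp\Big(\pm2\int(f-f_0)\,d\eta\Big)\le C\nu\|\eta\|_\rho^2.\tag{8}$$
Indeed, let $\phi(t)=e^{t^2/2}$. By (2), the left side equals
$$\tau\int\Big[\phi\big(a\theta(B)\pm2a\eta(B)\big)-\phi\big(a\theta(B)\big)\mp2a\eta(B)\,\phi'\big(a\theta(B)\big)\Big]\rho(dB),$$
and $\phi''$ is bounded on $[-3,3]$.

In matrix expressions, a function stands for its vector of values at the design points. We identify $u\in\mathbb R^n$ with the measure $\sum_iu_i\delta_{x_i}$, and write $|u|_n$ for its Euclidean norm. Let
$$G=\big(e^{-\lambda|x_i-x_j|_1}\big)_{i,j}=\int\mathbf 1_B\mathbf 1_B^\top\,\rho(dB),\qquad A=I+\nu G.$$

### E.1 A Uniform Bound for Single Boxes

**Lemma 2.** *With probability tending to one,*
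$$\sup_B\mathbf 1_B^\top A^{-1}\mathbf 1_B\le H:=C\sqrt{n/\nu}\,(\log n)^D.$$

*Proof.* The kernel $e^{-\lambda|x|_1}$ on $\mathbb R^D$ has Fourier transform $\hat k(t)=\prod_d2\lambda/(\lambda^2+t_d^2)$. Its reproducing kernel Hilbert space $\mathcal H$ has norm $\|g\|_{\mathcal H}^2=(2\pi)^{-D}\int|\hat g|^2/\hat k$, and $\|g\|_\infty\le\|g\|_{\mathcal H}$. The ridge regression identity reads
$$\mathbf 1_B^\top A^{-1}\mathbf 1_B=\min_{g\in\mathcal H}\big\{|\mathbf 1_B-g|_n^2+\|g\|_{\mathcal H}^2/\nu\big\}.\tag{9}$$

Define $g_B$ by $\hat g_B=N\hat k\,\hat{\mathbf 1}_B/(1+N\hat k)$. We have $|\hat{\mathbf 1}_B|^2\le\prod_d\min(1,4/t_d^2)\le C\hat k$. With $q=1/2+1/\log n$, Plancherel's theorem gives
$$\|\mathbf 1_B-g_B\|^2+\frac{\|g_B\|_{\mathcal H}^2}N\le C\int\frac{\hat k}{1+N\hat k}\le CN^{q-1}\int\hat k^q\le h,$$
where $h=CN^{-1/2}(\log n)^D$ and $Nh\ge1$.

The variables $(\mathbf 1_B-g_B)^2(x_i)$ have mean at most $h$ and are bounded by $4Nh$. By Chernoff's inequality, their sum exceeds $2nh$ with probability at most $e^{-1/(12\nu)}$. Since $\nu\le n^{-1/3}$, a union bound shows that, with probability tending to one, (9) is at most $3nh$ for all boxes with corners in $n^{-3}\mathbb Z^D$.

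With probability $1-O(1/n)$, the design points are more than $n^{-3}$ apart in every coordinate. Every non-zero vector $\mathbf 1_B$ then arises from such a lattice box: shrink $B$ to the bounding box of its design points and round outwards. ∎

On the event of Lemma 2,
$$\operatorname{tr}(\nu GA^{-1})=\nu\int\mathbf 1_B^\top A^{-1}\mathbf 1_B\,\rho(dB)\le\frac{CR}{\log n},\qquad a^2H\log n\le\frac{CR}\tau\to0.\tag{10}$$

### E.2 Mass near the Truth

We use the matrix Chernoff inequality [20]. If independent positive semidefinite $n\times n$ matrices have norms at most $r$, and their sum has expectation at least $\mu I$, then the sum is at least $\mu I/2$ except with probability at most $ne^{-\mu/(8r)}$.

**Lemma 3.** *On the event of Lemma 2, $E_{\Pi_\theta}\,e^{-|f-f_0|_n^2/2}\ge e^{-CR}$.*

*Proof.* Fix the design. Probabilities in this proof refer to $\Pi_\theta$. Given the boxes, the vector $f-f_0$ is $\mathcal N(w,S)$, where
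$$S=a^2\sum_k\mathbf 1_{B_k}\mathbf 1_{B_k}^\top,\qquad w=\sum_ka^2\theta(B_k)\mathbf 1_{B_k}-f_0.$$
The conditional expectation of $e^{-|f-f_0|_n^2/2}$ is therefore
$$\exp\big(-\tfrac12\log\det(I+S)-\tfrac12w^\top(I+S)^{-1}w\big).\tag{11}$$

Exact centring gives $Ew=0$. The Poisson moment formulas give $Eww^\top\preceq2\nu G$ and $\nu G\preceq ES\preceq2\nu G$. By (10), $E\,w^\top A^{-1}w\le CR$. The eigenvalues of $\nu G$ lie in $[0,n]$, where $\log(1+t)\le C(\log n)\,t/(1+t)$. Concavity of $\log\det$ and (10) then give
$$E\log\det(I+S)\le2\log\det A\le CR.$$

With probability tending to one, $K\ge EK/2$. Condition on such a value of $K$. The matrices $a^2A^{-1/2}\mathbf 1_{B_k}\mathbf 1_{B_k}^\top A^{-1/2}$ are independent and have norms at most $a^2H$. Add the deterministic matrix $A^{-1}$, divided into equal pieces of norm at most $a^2H$. The total is $A^{-1/2}(I+S)A^{-1/2}$, and its expectation is at least $I/2$. Hence $I+S\succeq A/4$ except with probability $ne^{-1/(16a^2H)}$, which tends to zero by (10).

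By Markov's inequality, (11) is at least $e^{-CR}$ with probability at least $1/2$. ∎

### E.3 Splitting the Noise and the Tilt

**Lemma 4.** *There is a decomposition $\xi-\theta=u+\eta$, with $u\in\mathbb R^n$ and $\eta$ a signed measure, such that*
$$a\sup_B|\eta(B)|=o_P(1),\qquad|u|_n^2+\nu\|\eta\|_\rho^2=O_P(R).$$

*Proof.* **The noise.** Work on the event of Lemma 2. Put $\eta_1=A^{-1}\xi$ and $u_1=\xi-\eta_1$. Then
$$|u_1|_n^2+\nu\|\eta_1\|_\rho^2=\xi^\top\nu GA^{-1}\xi=O_P(R)$$
by (10). Given the design, each $\eta_1(B)$ is centred Gaussian with variance $\mathbf 1_B^\top A^{-2}\mathbf 1_B\le H$. There are at most $(n+1)^{2D}$ distinct vectors $\mathbf 1_B$, so
$$a\sup_B|\eta_1(B)|=O_P\big(\sqrt{a^2H\log n}\big)=o_P(1).$$

**Smoothing the tilt.** We construct a deterministic function $p$, identified with the measure $p(x)\,dx$, such that
$$\|p\|_{L^1}\le C(\log n)^D,\qquad\frac{\|p\|^2}{n\nu^2}+\frac{\|\vartheta-p\|_\rho^2}\nu\le CR.\tag{12}$$
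In case (ii), let $p$ be the bounded density of $\vartheta$. Then (12) holds because $1/(n\nu^2)\le\tau^2/n\le\sqrt{n/\tau}$ when $\tau\le n^{3/5}$.

In case (i), let $U_{i,t}$ be the uniform distribution on the dyadic interval of length $2^{-i}$ that contains $t$, with ties broken by a fixed rule that keeps the intervals nested. Put $U_{-1,t}=0$. For $y\in X$ and $j\in\mathbb N_0^D$, define
$$V_{j,y}=\bigotimes_d\,(U_{j_d,y_d}-U_{j_d-1,y_d}).$$
This measure has a density with $L^1$ norm at most $2^D$ and $L^2$ norm at most $2^{|j|_1/2}$.

A factor with $j_d\ge1$ has total mass zero and lives on an interval of length $2^{1-j_d}$. Subtracting $1$ from the kernel shows that its squared $\rho_1$-norm is at most $C2^{-j_d}$. The norm is multiplicative over tensor products, so $\|V_{j,y}\|_\rho\le C2^{-|j|_1/2}$. By telescoping and continuity of the kernel, $\sum_jV_{j,y}=\delta_y$ in $\|\cdot\|_\rho$.

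Choose $m$ with $\sqrt N\le2^m<2\sqrt N$, and set $p=\int\sum_{|j|_1\le m}V_{j,y}\,\vartheta(dy)$. The triangle inequality gives the $L^1$ bound in (12), together with
$$\|p\|^2\le C(\log n)^{2D}N^{1/2},\qquad\|\vartheta-p\|_\rho^2\le C(\log n)^{2D}N^{-1/2}.$$
The sum in (12) is thus at most $C(\log n)^{2D}\sqrt N/(n\nu^2)$. Since $\tau\le\sqrt n$, we have $n\nu^2\ge b^4$. Also $\sqrt N\le R$, and (12) follows.

**Sampling the tilt.** Let $p_n=n^{-1}\sum_ip(x_i)\delta_{x_i}$, and set
$$u=u_1-p_n/\nu,\qquad\eta=\eta_1-(\vartheta-p_n)/\nu.$$
We have $\mathbb E|p_n|_n^2=\|p\|^2/n$ and $\mathbb E\|p_n-p\|_\rho^2\le C\|p\|^2/n$. With (12) and $\nu\le1$, this gives the second assertion. The total variation of $\vartheta-p_n$ is $O_P((\log n)^D)$ and $a/\nu=1/b$, which gives the first. ∎

### E.4 Posterior Concentration

For a distribution $Q$ on configurations, put
$$J(Q)=\mathrm{KL}(Q\|\Pi_\theta)+\tfrac12E_Q|f-f_0|_n^2,\qquad\Lambda(Q)=E_Q\int(f-f_0)\,d(\xi-\theta).$$
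The posterior is
$$Q_n\propto\exp\Big(\int(f-f_0)\,d(\xi-\theta)-\tfrac12|f-f_0|_n^2\Big)\,\Pi_\theta .$$
It has a bounded density with respect to $\Pi_n$, so $J(Q_n)<\infty$. By (6), it minimizes $J-\Lambda$.

Use the decomposition of Lemma 4. Bound the part involving $u$ by $|u|_n^2+\frac14E_Q|f-f_0|_n^2$, and the part involving $\eta$ by (6) and (8). With probability tending to one, simultaneously for all $Q$ with $J(Q)<\infty$,
$$|\Lambda(Q)|\le\tfrac12J(Q)+R',\qquad R'=|u|_n^2+C\nu\|\eta\|_\rho^2=O_P(R).$$
It follows that $J(Q_n)\le3\inf_QJ(Q)+4R'$. By (6) and Lemma 3, the infimum is at most $CR$. Hence
$$J(Q_n)=O_P(R).\tag{13}$$

**Number of boxes.** Let $E=\{\tau/2\le K\le C\tau,\ \sum_k|\omega_k|\le Cb\}$. Under $\Pi_\theta$, the count $K$ is Poisson with mean between $\tau$ and $2(1+\lambda)^D\tau$, and the variables $e^{|\omega_k|/a}$ have bounded means. For $C$ large, Chernoff's inequality gives $\Pi_\theta(E^c)\le e^{-c\tau}$. Applying (6) to $c\tau\mathbf 1_{E^c}$ yields
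$$Q_n(E^c)\le\frac{J(Q_n)+\log2}{c\tau}=O_P(R/\tau)=o_P(1).$$

**Error off the design.** Let $\ell(f)=\int_X\min\{(f-f_0)^2,1\}\,dx$. Since $e^{-t}\le1-t/2$ on $[0,1]$, each fixed $f$ satisfies
$$\mathbb E\exp\big(n\ell(f)/2-|f-f_0|_n^2\big)\le1.$$
As $\Pi_\theta$ does not depend on the data, the $\Pi_\theta$-integral of this exponential is $O_P(1)$. By (6) and (13),
$$\tfrac n2\,E_{Q_n}\ell(f)\le2J(Q_n)+O_P(1)=O_P(R).$$

On $E$ we have $\|f-f_0\|_\infty\le Cb$, and therefore $\|f-f_0\|^2\le Cb^2\ell(f)$. Thus
$$E_{Q_n}\big[\|f-f_0\|^2\,\mathbf 1_E\big]=O_P(b^2R/n)=O_P\big((\log n)^{4D+4}(n\tau)^{-1/2}\big).$$
By Markov's inequality, the posterior probability in Theorem 2 tends to one in probability, and hence in expectation. ∎
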